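\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{nosep}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\bul}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\on}{Z_{\mathrm{on}}}
\newcommand{\off}{Z_{\mathrm{off}}}

\title{Consistent Participatory Budgeting under Truncated Weak Rankings: Characterizations and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sreedurga and Narahari proposed rules for indivisible participatory budgeting (PB) that pass weak rankings through a \emph{layer} to obtain approval votes, and asked for axiomatic characterizations. We derive such rules from axioms, in the model where a ranking may leave projects unlisted. First, we prove an analogue of Young's theorem for arbitrary costs. Among rules that meet a responsiveness condition, six axioms characterize the maximization of a sum of agents' utilities: anonymity, neutrality, consistency, continuity, independence of unlisted projects, and separability. Young's four axioms alone do not suffice. Second, we prove a dichotomy for this class. Each of its rules is either an additive layered rule, and hence a knapsack problem once its scores are given, or strongly NP-hard to compute. Third, assuming faithfulness and only a weak form of separability, we use monotonicity and other axioms to characterize the mixtures of cost-worthy rules with cardinality utility, and the greedy-truncation rule with cost utility.
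\end{abstract}

\section{Introduction}
In indivisible participatory budgeting (PB), agents vote on projects with different costs, and a rule selects a set of projects that fits a budget. The axiomatic study of PB has mostly proceeded by fixing a rule and testing it against a list of properties \cite{talmon,survey}. We ask which rules the properties leave available.

\medskip
\noindent{\bf PB with Weak Rankings}. Sreedurga and Narahari \cite{source} introduced three families of rules for weak rankings. Greedy-truncation rules and cost-worthy rules use a layer that turns each ranking into an approval vote. Need-based rules aim at fairness. All of these rules maximize a sum of utilities. Those that are additive over projects reduce to knapsack problems, and the others are NP-hard apart from degenerate cases. The authors leave axiomatic characterizations open. Their results also raise a broader question: are layers one convenient design among many, or must a well-behaved and tractable rule have this form?

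\medskip
\noindent{\bf Earlier Characterizations}. Young \cite{young} characterized single-winner scoring rules by anonymity, neutrality, consistency, and continuity; see also \cite{smith,myerson}. There are analogues for rules that rank committees \cite{sfs,ls}, and Dong and Lederer \cite{dl24} characterized Thiele rules among the rules that select committees from approval votes. Within the class of committee scoring rules, Faliszewski et al.\ characterized the additive ones by non-crossing monotonicity \cite{hierarchy} and identified those that meet the fixed-majority criterion \cite{plurality}. The proofs for committees use the fact that any outcome can be mapped to any other by renaming candidates. Costs destroy this symmetry. For budgets, Ceron, Gonzalez, and Navarro-Ramos \cite{ceron} axiomatize two particular rules, the knapsack rule and the greedy rule. We know of no theorem of Young's type for general costs.

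On the computational side, hardness is known for broad families of scoring rules \cite{sfl}. Papasotiropoulos and Schierreich \cite{ps} recently showed that every consistent and neutral approval-based committee rule with a weak proportionality property is hard to compute. Our dichotomy assumes more structural axioms than their theorem. In return, it needs no proportionality assumption, allows costs and rankings, and describes the tractable side.

\medskip
\noindent{\bf Our Contributions and Outline}. We consider rules defined for all project sets and budgets, and we let an agent rank only some of the projects. Complete weak rankings and approval votes are special cases of such ballots. We call a rule \emph{regular} if it satisfies Young's four axioms and two independence conditions. The first says that projects listed by nobody are irrelevant. The second, weak separability, says that a group has no influence when it lists only projects of its own and none of them is funded. Table~\ref{tab:results} summarizes our results. None of them assumes in advance that the rule maximizes anything.

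The paper has two parts. In the first part (Sections~\ref{sec:util} and~\ref{sec:layered}), we characterize utilitarian rules among responsive rules and prove the dichotomy. In place of symmetry, the proof uses a unit of account: we measure a set by the number of votes that one project costing the whole budget would need to displace it. In the second part (Section~\ref{sec:axioms}), we derive particular layers from further axioms.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.32\textwidth}p{0.28\textwidth}l}
\toprule
Assumed & Further axioms & Rules obtained & Result\\
\midrule
regular, responsive & separability & utilitarian & Thm.~\ref{thm:young}\\
regular, responsive & separability & additive layered, or else strongly NP-hard & Thm.~\ref{thm:dichotomy}\\
regular, faithful & tail monotonicity & top-down layered & Thm.~\ref{thm:topdown}\\
regular, faithful & rank monotonicity, and discount monotonicity or pro-affordability & mixtures of cost-worthy rules with $f(S)=|S|$ & Thm.~\ref{thm:cw}\\
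regular, faithful & tail monotonicity, fixed majority, overflow independence & greedy truncation with $f(S)=c(S)$ & Thm.~\ref{thm:gt}\\
\bottomrule
\end{tabular}
\caption{Our results, for weak rankings that may leave projects unlisted.}
\label{tab:results}
\end{table}

\section{Preliminaries and Notations}\label{sec:prelim}
Projects come from a universe in which each project $a$ has a positive integer cost $c(a)$, and each cost is shared by infinitely many projects. We write $c(S)=\sum_{a\in S}c(a)$. A \emph{renaming} is a cost-preserving permutation of the universe, and a \emph{copy} of an object is its image under a renaming. A project is \emph{fresh} if it occurs in none of the objects under discussion.

A \emph{ballot} is a possibly empty sequence $\beta=(E_1,\dots,E_d)$ of disjoint, nonempty, finite sets of projects, read as $E_1\succ\dots\succ E_d$. It \emph{lists} the set $E(\beta)=E_1\cup\dots\cup E_d$. A project in the class $E_j$ has rank $j$, and an unlisted project has rank $\infty$. The ballot that lists only $a$ is denoted by $\bul a$. A \emph{profile} $P$ assigns a ballot $\beta_i$ to each of $n$ agents, and $E(P)$ is the set of projects listed by some agent. We write $P+Q$ for the union of profiles of disjoint groups, and $kP$ for $k$ repetitions of $P$.

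An \emph{instance} consists of a profile $P$, a set $A\supseteq E(P)$ of $m$ projects, and an integer budget $L\ge0$. A set $S$ is \emph{feasible} if $c(S)\le L$. A \emph{rule} $\R$ assigns to each instance a nonempty family of feasible subsets of $A$, which are said to \emph{win}. If there are no agents, all feasible subsets win.

We recall the two layers of \cite{source}. The \emph{greedy-truncation} layer approves a listed project $a$ if $a$ and the projects ranked strictly above it together cost at most $L$. The \emph{cost-worthy} layer has a nonincreasing worth vector $\alpha$, and approves a listed project $a$ of rank $r$ if $c(a)\le\alpha(r)$. If $A_i$ is the set approved for agent $i$, the rule maximizes $\sum_i f(A_i\cap S)$, where $f(S)$ is $|S|$, $c(S)$, or $\ind(|S|>0)$.

\subsection{Axioms for a Generic Voting Model}
A rule is \emph{anonymous} if it ignores the names of agents, and \emph{neutral} if it commutes with renamings. In the next definition, $A$ and $L$ are arbitrary but fixed.

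\begin{definition}[Consistency and Continuity]
A rule is consistent if $\R(P+Q)=\R(P)\cap\R(Q)$ whenever this intersection is nonempty. It is continuous if, for all $P$ and $Q$, we have $\R(kP+Q)\subseteq\R(P)$ for all large $k$.
\end{definition}

This is Young's form of consistency. The form in \cite{source} asks for only one inclusion, but the rules studied there satisfy both.

\subsection{Axioms for Indivisible PB}
\begin{definition}[Independence of Unlisted Projects]
A rule is independent of unlisted projects if, whenever nobody lists $x\in A$, a feasible set $S$ wins if and only if $S\setminus\{x\}$ wins after $x$ is deleted from $A$.
\end{definition}

Under this axiom, whether a feasible set $S$ wins depends only on $P$, $L$, and $S\cap E(P)$. We then drop $A$ and say that $S$ wins \emph{at} $(P,L)$, or at $P$ if $L$ is clear. In particular, we may \emph{pad} a feasible set to cost exactly $L$ with fresh projects without affecting whether it wins.

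The next axiom concerns two districts that vote on different projects. Once the spending in one district is settled, the other should get what it would choose with the remaining money. Related conditions are uniformity in apportionment \cite{by} and committee separability \cite{dl23}.

\begin{definition}[Separability]
Let $A_1\supseteq E(P)$ and $A_2\supseteq E(Q)$ be disjoint, where $Q$ may be empty. Suppose that $S_1\cup S_2$ wins at $(P+Q,L)$, with $S_j\subseteq A_j$. Separability requires that, for all $T\subseteq A_1$, the set $T\cup S_2$ wins at $(P+Q,L)$ if and only if $T$ wins at $(P,L-c(S_2))$. Weak separability requires this only when $S_2=\emptyset$.
\end{definition}

\begin{definition}[Regularity]
A rule is regular if it is anonymous, neutral, consistent, continuous, independent of unlisted projects, and weakly separable.
\end{definition}

A regular rule has the same winners at $P$ and $kP$. We therefore allow ballots to have nonnegative rational multiplicities. The axioms carry over by clearing denominators.

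Finally, the agents must be able to get projects funded. A profile $K$ \emph{enforces} a set $S$ if $E(K)\subseteq S$ and $S$ is the only winner at $(K,c(S))$. If such a profile exists, we call $S$ \emph{enforceable} and write $K_S$ for one of them.

\begin{definition}[Responsiveness and Faithfulness]
A rule is responsive if every project belongs to some enforceable set, and there is an integer $L_0\geq1$ such that $\{a\}$ is enforceable whenever $c(a)\ge L_0$. It is faithful if every winner at $(\bul a,L)$ contains $a$ whenever $c(a)\le L$.
\end{definition}

Under a regular and faithful rule, the winners at $\bul a$ are all the feasible sets containing an affordable project $a$. By consistency, $\sum_{a\in S}\bul a$ enforces $S$. Such a rule is therefore responsive.

\section{Utilitarian Rules}\label{sec:util}
\begin{definition}[Utilitarian Rules]
A utility function assigns a real number $u(\beta,X)$ to each ballot $\beta$ and each $X\subseteq E(\beta)$, is invariant under renamings, and has $u(\beta,\emptyset)=0$. Put $u(P,S)=\sum_i u(\beta_i,S\cap E(\beta_i))$. A rule is utilitarian if there is one utility function $u$ such that, in every instance, the winners are exactly the feasible sets maximizing $u(P,\cdot)$.
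\end{definition}

\begin{example}
Fix a worth vector for all budgets, with $\alpha(1)=\infty$; this has the same effect as $\alpha(1)=L$. For each of the three functions $f$, the cost-worthy rule is utilitarian and faithful.

Next, fix a need $\lambda>0$ and a horizon $H\ge1$. Let $u(\beta,X)$ count the ranks $j\le H$ such that the projects of $X$ with rank at most $j$ cost at least $\lambda$ in total. On complete rankings of $H$ projects, this gives the need-based rule of \cite{source}. It is not faithful for $\lambda>1$. It is responsive, because every set of cost $\lceil\lambda\rceil$ and every single project of larger cost is enforceable.
\end{example}

Young's axioms do not force a PB rule to maximize a sum. The following is proved in the appendix.

\begin{proposition}\label{prop:counter}
There is an anonymous, neutral, consistent, continuous, and faithful rule such that, for some fixed $A$ and $L$, no function $\sigma$ makes its winners the maximizers of $\sum_i\sigma(\beta_i,S)$ at all profiles.
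\end{proposition}

The two axioms that relate different instances restore the conclusion.

\begin{theorem}\label{thm:young}
A responsive rule is regular and separable if and only if it is utilitarian.
\end{theorem}

We need two lemmas. The first sets up the unit of account, in the spirit of money-metric utility. It does not use full separability.

\begin{lemma}\label{lem:value}
Let $\R$ be regular, and let $L\ge1$ be a budget such that single projects of cost $L$ are enforceable. There are numbers $V_L(P)\ge0$, and numbers $U_L(P,S)$ for all enforceable sets $S$ of cost $L$, that are invariant under renamings and have the following properties at budget $L$.
\begin{enumerate}[label=(\alph*)]
\item Let $e\notin E(P)$ have cost $L$, and let $t\ge0$ be rational. Then $\{e\}$ wins at $P+t\bul e$ if and only if $t\ge V_L(P)$. A set avoiding $e$ wins there if and only if it wins at $P$ and $t\le V_L(P)$. In particular, $V_L(P)>0$ unless $\emptyset$ wins at $P$.
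\item $U_L(P,S)$ is linear in $P$. Moreover, $U_L(P,S)\le V_L(P)$, with equality if $S$ wins at $P$.
\item $U_L(P,S)=0$ if $S\cap E(P)=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the subscript $L$. A profile enforcing $\{e\}$ consists of ballots $\bul e$ and empty ballots. All feasible sets win at an empty ballot. By consistency, $\bul e$ itself enforces $\{e\}$.

(a) By continuity, $\{e\}$ wins at $P+t\bul e$ for large $t$. If it wins for some $t$, consistency makes it the only winner for every larger $t$. Let $V(P)$ be the infimum of the values of $t$ for which it wins. By neutrality, $V(P)$ does not depend on $e$. For $t>V(P)$ only $\{e\}$ wins, and for $t<V(P)$ only sets avoiding $e$ win.

Suppose that $t=V(P)$ is rational. Adding a small multiple of $\bul e$ makes $\{e\}$ win, so $\{e\}$ wins at $P+t\bul e$ by continuity. If $t>0$, adding a small multiple of $P$ shows in the same way that some set avoiding $e$ wins. If $t=0$, such a set wins because $e$ is unlisted. Thus some set avoiding $e$ wins for every $t\le V(P)$, and weak separability identifies all such winners. The last claim of (a) is the case $t=0$.

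(b) Clearly $V$ is positively homogeneous. Take a fresh $e$ and apply consistency to $P+t\bul e$ and $Q+t'\bul e$. Letting $t$ and $t'$ approach $V(P)$ and $V(Q)$ from above gives
\[V(P+Q)\le V(P)+V(Q).\]
If $P$ and $Q$ have a common winner, taking $t\le V(P)$ and $t'\le V(Q)$ gives the reverse inequality. So $V$ is additive on profiles with a common winner.

Let $K$ enforce $S$. For large $k$, the set $S$ is the only winner at $kK+P$. Define
\[U(P,S)=V(kK+P)-kV(K).\]
Since $V$ is additive on the profiles where $S$ wins, this value does not depend on $k$ and is linear in $P$. It does not depend on $K$ either: for another enforcing profile $K'$, expand $V(kK+kK'+P)$ in two ways. Subadditivity gives $U(P,S)\le V(P)$, and additivity gives equality if $S$ wins at $P$.

(c) Take a fresh $e$. By (a), only $S$ and $\{e\}$ can win at $kK+t\bul e+P$, and neither meets $E(P)$. By weak separability, $\{e\}$ wins there if and only if it wins at $kK+t\bul e$. Hence $V(kK+P)=V(kK)$.
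\end{proof}

The second lemma embeds an election in one with a larger budget.

\begin{lemma}\label{lem:lift}
Let $\R$ be regular and separable, and let $K$ enforce $Y$.
\begin{enumerate}[label=(\alph*)]
\item For $L\ge c(Y)$, the winners at $(K,L)$ are the feasible supersets of $Y$. If $K'$ enforces $Y'$, then $K+K'$ enforces $Y\cup Y'$.
\item Let $Y\cap E(P)=\emptyset$ and $L\ge0$. For all large $h$, a set $T$ disjoint from $Y$ wins at $(P,L)$ if and only if $T\cup Y$ wins at $(P+hK,L+c(Y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T$ win at $(K,L)$, and let $Z$ be a fresh set of cost $L-c(Y)$. Then $(T\cap Y)\cup Z$ also wins. By separability with $Q$ empty and $A_2=Z$, the set $T\cap Y$ wins at $(K,c(Y))$. So $T\supseteq Y$. All feasible supersets of $Y$ have the same listed projects as $T$, so they all win. The claim about unions follows by consistency.

(b) By (a) and continuity, all winners at $(P+hK,L+c(Y))$ contain $Y$ when $h$ is large. Apply separability with $A_2=Y$.
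\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:young}]
A utilitarian rule is anonymous, neutral, and independent of unlisted projects by definition. It is consistent and continuous because $u(P,S)$ is linear in $P$. It is separable because $u(P+Q,T\cup S_2)=u(P,T)+u(Q,S_2)$ in the setting of that axiom.

Conversely, let $\R$ be responsive, regular, and separable. Lemma~\ref{lem:value} applies to every $L\ge L_0$.

\medskip\noindent\emph{Step 1: comparing budgets.}
Let $S$ and $Y$ be enforceable, with $Y$ disjoint from $S\cup E(P)$. Suppose that $L=c(S)\ge L_0$, and put $L'=L+c(Y)$. Take a fresh project $e$ of cost $L$. The number $\omega=V_{L'}(\bul e)$ depends only on $L$ and $L'$. We claim that
\begin{equation}\label{eq:scale}
U_{L'}(P,S\cup Y)=\omega\,U_L(P,S).
\end{equation}
Both sides are linear in $P$, and $S$ wins at $kK_S$ and at $kK_S+P$ for large $k$. We may therefore assume that $S$ wins at $(P,L)$.

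Let $t\ge0$ be rational, and let $P'=P+t\bul e+hK_Y$ with $h$ large. At budget $L'$, both $S\cup Y$ and $\{e\}\cup Y$ win at $K_Y$, and the latter wins at $\bul e$. Parts (b) and (c) of Lemma~\ref{lem:value} give
\[U_{L'}(P',S\cup Y)-U_{L'}(P',\{e\}\cup Y)=U_{L'}(P,S\cup Y)-t\omega.\]
If $t\le V_L(P)$, then $S\cup Y$ wins at $(P',L')$ by Lemmas~\ref{lem:value}(a) and~\ref{lem:lift}(b), so this difference is nonnegative. If $t\ge V_L(P)$, then $\{e\}\cup Y$ wins, so it is nonpositive. Hence $U_{L'}(P,S\cup Y)=\omega V_L(P)=\omega U_L(P,S)$.

Call a set \emph{large} if it is enforceable and costs at least $2L_0$. For $L\ge2L_0$, put $\nu_L=V_L(\bul g)>0$, where $g$ is any project of cost $L_0$. Choose $g$ fresh, and let $g'$ be a fresh project of cost $L-L_0$. Applying \eqref{eq:scale} to the profile $\bul g$ and the set $\{g,g'\}$ gives $\nu_{L'}=\omega\nu_L$. For large $S$, define $\hat u(P,S)=U_{c(S)}(P,S)/\nu_{c(S)}$. We have shown that
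\begin{equation}\label{eq:stable}
\hat u(P,S\cup Y)=\hat u(P,S)\quad\text{for enforceable $Y$ disjoint from $S\cup E(P)$.}
\end{equation}

\medskip\noindent\emph{Step 2: defining the utility function.}
A \emph{helper} for a finite set $D$ is a large set $Y$, disjoint from $D$, such that $X\cup Y$ is enforceable for all $X\subseteq D$. Helpers exist. Indeed, for each $a\in D$, responsiveness and neutrality give an enforceable set $\{a\}\cup Y_a$ with $Y_a$ fresh. If $a'$ is a fresh copy of $a$, then $\{a'\}\cup Y_a$ is enforceable too. Let $Y$ consist of all the sets $\{a'\}\cup Y_a$ and a fresh project of cost $2L_0$. This is a helper, since unions of enforceable sets are enforceable.

For $X\subseteq E(\beta)$, define
\[u(\beta,X)=\hat u(\beta,X\cup Y),\]
where $Y$ is any large set disjoint from $E(\beta)$ such that $X\cup Y$ is enforceable. Let $Y'$ be another such set, and let $Y''$ be a fresh copy of $Y$. By \eqref{eq:stable},
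\[\hat u(\beta,X\cup Y')=\hat u(\beta,X\cup Y'\cup Y'')=\hat u(\beta,X\cup Y'').\]
The same holds with $Y$ in place of $Y'$, so $u$ is well defined. It is invariant under renamings. Lemma~\ref{lem:value} gives $u(\beta,\emptyset)=0$ and $u(\bul g,\{g\})=1$.

If $Y$ is a helper for a set containing $S\cup E(P)$, then
\begin{equation}\label{eq:rep}
u(P,S)=\hat u(P,S\cup Y).
\end{equation}
To see this, use the large set $(S\setminus E(\beta))\cup Y$ in the definition of $u(\beta,S\cap E(\beta))$, and sum over the ballots $\beta$ of $P$.

\medskip\noindent\emph{Step 3: every winner is a maximizer.}
Let $S$ win at $(P,L)$, and let $T$ be feasible. Pad both to cost $L$, and take a helper $Y$ for $S\cup T\cup E(P)$. For large $h$, the set $S\cup Y$ wins at $(P+hK_Y,L+c(Y))$. By Lemma~\ref{lem:value}(b),
\[\hat u(P+hK_Y,S\cup Y)\ge\hat u(P+hK_Y,T\cup Y).\]
Both sets win at $K_Y$, so the terms in $K_Y$ cancel. By \eqref{eq:rep}, $u(P,S)\ge u(P,T)$.

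\medskip\noindent\emph{Step 4: enforcement is strict.}
We claim that
\begin{equation}\label{eq:strict}
u(K,X)<u(K,S)\quad\text{if $K$ enforces $S$ and $X\subsetneq S$.}
\end{equation}
Suppose not. Take $L_0$ copies $(K^j,S^j,X^j)$ of $(K,S,X)$ on disjoint sets of projects, and a fresh project $g$ of cost $L_0$. The profile $\sum_jK^j$ enforces $\bigcup_jS^j$. By continuity, this set wins at $k\sum_jK^j+\bul g$ with budget $L_0c(S)$ when $k$ is large. But $\{g\}\cup\bigcup_jX^j$ is feasible, and its utility is greater by at least $u(\bul g,\{g\})=1$. This contradicts Step~3.

\medskip\noindent\emph{Step 5: every maximizer wins.}
Let $T$ maximize $u(P,\cdot)$ at budget $L$, and pad it to cost $L$. Take a helper $Y$ for $T\cup E(P)$, and put $P'=P+hK_Y$ and $L'=L+c(Y)$. For large $h$, all maximizers at $(P',L')$ contain $Y$ by \eqref{eq:strict}. Hence $T\cup Y$ is one of them.

Since $c(T\cup Y)=L'$, no other feasible set contains $T\cup Y$. By \eqref{eq:strict}, it is the only maximizer at $kP'+K_{T\cup Y}$, for every $k$. By Step~3 it wins there, and by continuity it wins at $(P',L')$. By Lemma~\ref{lem:lift}(b), $T$ wins at $(P,L)$.
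\end{proof}

\section{Additive Layered Rules}\label{sec:layered}
\begin{definition}[Additive Layered Rules]
A rule is additive layered if, for each budget, there are real scores $s(\beta,a)$ for $a\in E(\beta)$, invariant under renamings, such that the winners are exactly the feasible sets maximizing
\[\sum_i\ \sum_{a\in S\cap E(\beta_i)}s(\beta_i,a).\]
\end{definition}

A nonnegative score equals $\int_0^\infty\ind(s>\tau)\,d\tau$. A rule with nonnegative scores thus runs one layer for each threshold $\tau$ and adds up the approvals. The layered approval rules of \cite{source} with $f(S)=|S|$ or $f(S)=c(S)$ are additive layered.

Call a utility function \emph{additive} if $u(\beta,X)=\sum_{a\in X}u(\beta,\{a\})$ for all $\beta$ and $X$. We show that a single violation of this identity causes hardness.

\begin{theorem}\label{thm:dichotomy}
Let $\R$ be responsive, regular, and separable, with utility function $u$.
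\begin{enumerate}
\item If $u$ is additive, then $\R$ is additive layered. Given the scores, a winning set can be found with $O(m(n+L))$ additions and comparisons.
\item Otherwise, finding a winning set is NP-hard, even when all costs lie in a fixed finite set.
\end{enumerate}
\end{theorem}

In the first case, the scores $u(\beta,\{a\})$ are nonnegative if $\R$ is inclusion maximal, that is, if feasible supersets of winners win. Indeed, a project with a negative score lies in no winner at $(\beta,c(E(\beta)))$.

\begin{proof}
The first part is the dynamic program for the knapsack problem. Suppose that $u$ is not additive. Then there are a ballot $\beta$, a set $J\subseteq E(\beta)$, and distinct $a,b\in E(\beta)\setminus J$ with
\[\Delta=u(\beta,J\cup\{a,b\})-u(\beta,J\cup\{a\})-u(\beta,J\cup\{b\})+u(\beta,J)\ne0.\]
We reduce from \textsc{Minimum Bisection}: split the $2k$ vertices of a graph into two halves so that the fewest edges are cut. This problem is NP-hard \cite{gjs}. All constants below depend only on $u$.

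Let $B$ be the union of $J$ and a helper for $E(\beta)$. Let $K_B$, $K_a$, and $K_b$ enforce $B$, $B\cup\{a\}$, and $B\cup\{b\}$, respectively. The numbers
\[\omega_a=u(K_a,B\cup\{a\})-u(K_a,B),\qquad\omega_b=u(K_b,B\cup\{b\})-u(K_b,B)\]
are positive. Once $B$ is funded, copies of $K_a$ and $K_b$ that fix $B$ therefore give bonuses to individual copies of $a$ and $b$.

\medskip\noindent\emph{Links.}
A \emph{link} between copies $a'$ of $a$ and $b'$ of $b$ is an agent whose ballot is obtained from $\beta$ as follows. Rename $a,b$ to $a',b'$, keep $J$, and replace all other listed projects by fresh copies, which we call \emph{private}.

Consider a set that contains $B$ and no private project. Let $x,z\in\{0,1\}$ indicate whether it contains $a'$ and $b'$. Put $y=z$ if $\Delta>0$ and $y=1-z$ if $\Delta<0$. The utility of the link is $\Delta xz$ plus an affine function of $x$ and $z$. Since $|x-y|=x+y-2xy$, it can be written as
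\begin{equation}\label{eq:link}
\gamma_0+\gamma_ax+\gamma_bz-\delta|x-y|,\qquad\text{where }\delta=|\Delta|/2>0.
\end{equation}

\medskip\noindent\emph{Gadgets.}
A gadget has $r=c(b)+1$ copies $a_1,\dots,a_r$ of $a$ and one copy $b'$ of $b$. Its agents are $W$ links between each $a_j$ and $b'$, together with $n_a$ repetitions of $K_a$ for each $a_j$ and $n_b$ repetitions of $K_b$ for $b'$.

A \emph{state} is a subset $Z$ of these $r+1$ projects, with indicators $x_1,\dots,x_r,z$. In the state $\on$ we have $x_1=\dots=x_r=y=1$, and in $\off$ all these values are $0$. Note that $c(\on)-c(\off)=rc(a)\pm c(b)\ge1$. The total utility of the gadget's agents for $B\cup Z$ is
\[G(Z)=\mathrm{const}+(W\gamma_a+n_a\omega_a)\sum_jx_j+(rW\gamma_b+n_b\omega_b)z-W\delta\sum_j|x_j-y|.\]

Put $\eta=r\omega_a+\omega_b$ and $\Gamma=rc(a)+c(b)$. First choose $W$ so that $\kappa=W\delta-2\eta(1+2\Gamma)$ is positive. Next take $M_0>2\eta$ so large that suitable nonnegative integers $n_a,n_b$ bring the two coefficients in parentheses within $\omega_a$ of $M_0c(a)$ and within $\omega_b$ of $M_0c(b)$. The two linear terms of $G(Z)$ then add up to $M_0c(Z)$, up to an error of at most $\eta$. Define
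\[M=\frac{G(\on)-G(\off)}{c(\on)-c(\off)}.\]
Then $|M-M_0|\le2\eta$, so $M>0$. Moreover, $G(Z)-Mc(Z)$ differs from $\mathrm{const}-W\delta\sum_j|x_j-y|$ by at most $\eta(1+2\Gamma)$. Thus $G(Z)-Mc(Z)$ takes the same value at $\on$ and $\off$, and is smaller by at least $\kappa$ at every other state.

\medskip\noindent\emph{The instance.}
Create one gadget for each vertex $v$, with projects $a^v_1,\dots,a^v_r,b^v$. Repeat its agents $h$ times, giving every link its own private projects. For each edge $vw$, add a link between $a_1^v$ and $b^w$ and a link between $a_1^w$ and $b^v$. For each $v$, add $2k-\deg(v)$ links between $a_1^v$ and $b^v$. There are $4k^2$ of these \emph{graph links}, and each $a_1^v$ and each $b^v$ occurs in exactly $2k$ of them. Finally, add $h'K_B$ and set
\[L=c(B)+k\,c(\on)+k\,c(\off).\]

Call a set \emph{balanced} if it consists of $B$, the state $\on$ in $k$ gadgets, and the state $\off$ in the others. Balanced sets are feasible and correspond to bisections. By \eqref{eq:link}, the utility of a balanced set is a fixed number minus $2\delta$ times the number of cut edges. It remains to choose $h$ and $h'$ so that every winner is balanced.

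Let $C$ bound the difference between any two utilities of one link. Consider a feasible set $S\supseteq B$ with states $Z_v$. Let $\mu$ be the number of states other than $\on$ and $\off$, and let $\rho=L-c(B)-\sum_vc(Z_v)\ge0$. The set $S$ has at most $\rho$ private projects, and each affects only one agent. So the utility of $S$ minus that of any balanced set is at most
\[-h(\kappa\mu+M\rho)+C\rho+4k^2C.\]
For a suitable $h=O(k^2)$, this is negative unless $\mu=\rho=0$. In that case $S$ is balanced, because $c(\on)\ne c(\off)$.

The agents outside $h'K_B$ number $O(k^3)$ and have bounded utilities. Each repetition of $K_B$ loses at least a fixed positive amount if part of $B$ is missing. So a suitable $h'=O(k^3)$ makes every winner contain $B$. The construction uses finitely many fixed integers and costs, and takes polynomial time. Every winner yields a minimum bisection.
\end{proof}

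\section{Axiomatic Analysis of Layered Rules}\label{sec:axioms}
The greedy-truncation layer depends on the budget. To include it, we now work with regular and faithful rules, without assuming full separability. In the proofs of the three theorems below, we fix $L\ge1$ and omit it from $U_L$ and $V_L$. Lemma~\ref{lem:value} applies to all sets of cost $L$.

Say that a change from $\beta$ to $\beta'$ \emph{preserves} $S$ if, whenever $S$ wins and an agent makes this change, $S$ still wins.

\begin{lemma}\label{lem:change}
Let $\R$ be regular and faithful, let $c(S)=L$, and consider a change from $\beta$ to $\beta'$. Let $e$ be a fresh project of cost $L$. If the change preserves $S$, then $U(\beta',S)\ge U(\beta,S)$. If it preserves $\{e\}$, then $U(\beta',S)\le U(\beta,S)$.
\end{lemma}

\begin{proof}
Let $K$ be a multiple of $K_S$ such that $S$ wins at $K+\beta$ and at $K+\beta'$. Then
\[U(\beta',S)-U(\beta,S)=V(K+\beta')-V(K+\beta).\]
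Make the change in the profile $K+\beta+t\bul e$ and apply Lemma~\ref{lem:value}(a). If $S$ is preserved, then $t\le V(K+\beta)$ implies $t\le V(K+\beta')$. If $\{e\}$ is preserved, then $t\ge V(K+\beta)$ implies $t\ge V(K+\beta')$.
\end{proof}

\subsection{Top-Down Layers}
An agent \emph{extends} her ballot by an unlisted project $x$ if she adds $x$ to her last class or makes it a new last class. The first half of the next axiom adapts independence of losers \cite{dl24}, and the second adapts Woodall's mono-append \cite{woodall}. Together they act as non-crossing monotonicity \cite{elkind} at the end of the list.

\begin{definition}[Tail Monotonicity]
A rule is independent of losers if removing a project $x$ from the last class of a ballot preserves every set avoiding $x$. It is tail monotone if, in addition, extending a ballot by $x$ preserves every set containing $x$.
\end{definition}

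An additive layered rule is \emph{top-down} if, for each budget, it has nonnegative scores such that $s(\beta,a)$ depends only on $a$ and the part of $\beta$ strictly above $a$, and is positive when $a$ is affordable and has rank $1$.

\begin{theorem}\label{thm:topdown}
A rule is regular, faithful, and tail monotone if and only if it is a top-down layered rule.
\end{theorem}

\begin{proof}
A top-down layered rule is regular for the same reasons as a utilitarian rule, and it is clearly faithful. Extending a ballot by $x$ weakly raises the total score of $x$ and changes no other score. Tail monotonicity follows.

Conversely, assume the axioms. Let $\beta'$ extend $\beta$ by $x$, and put $d(S)=U(\beta',S)-U(\beta,S)$. Applying Lemma~\ref{lem:change} to the removal of $x$ gives
\begin{equation}\label{eq:losers}
d(S)\ge0\ \text{ for all $S$ of cost $L$},\qquad d(S)=0\ \text{ if }x\notin S.
\end{equation}
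We show that $d(S_0)=d(S_1)$ for any two sets $S_0,S_1$ of cost $L$ that contain $x$.

Choose $K_j$ enforcing $S_j$ such that $S_j$ wins at $K_j+\beta$. For rational $\tau\in[0,1]$, let
\[P_\tau=(1-\tau)K_0+\tau K_1+h\bul x.\]
Add $L$ fresh unit-cost projects to $S_0\cup S_1\cup E(\beta')$, and let $\mathcal S$ be the family of subsets of cost $L$ of the resulting set. By padding, some member of $\mathcal S$ wins at each profile $P_\tau+\beta$ or $P_\tau+\beta'$. On these profiles, therefore, $V=\max_{S\in\mathcal S}U(\cdot,S)$.

The value $U(\bul x,S)$ is $V(\bul x)>0$ if $x\in S$, and is $0$ otherwise. So we can fix $h$ such that, for all $\tau$, every winner $S\in\mathcal S$ at $P_\tau+\beta$ contains $x$. Such a set also wins at $P_\tau+\beta'$, and hence
\[V(P_\tau+\beta')-V(P_\tau+\beta)=d(S).\]
The left side is Lipschitz in $\tau$ and takes finitely many values, so it is constant. By consistency, $S_j$ wins at $P_j+\beta$ for $j=0,1$. Thus $d(S_0)=d(S_1)$.

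Every ballot arises from the empty ballot by extensions. It follows that
\[U(\beta,S)=\sum_{a\in S\cap E(\beta)}s(\beta,a),\]
where $s(\beta,a)\ge0$ is the value of $U(\beta,\cdot)$ on a padding of $\{a\}$. We give unaffordable projects score $0$. By \eqref{eq:losers}, the score of $a$ is unchanged when we remove, one at a time, the projects below $a$ and then those tied with it. So it depends only on $a$ and the part of $\beta$ above $a$. At rank $1$, the score of an affordable project $a$ is $V(\bul a)>0$.

By padding and Lemma~\ref{lem:value}(b), every winner maximizes the total score. Conversely, let $T$ be a maximizer at $P$, padded to cost $L$. It is the only maximizer at $kP+\sum_{a\in T}\bul a$, so it wins there for every $k$. By continuity, it wins at $P$.
\end{proof}

The dichotomy can now be stated in terms of axioms alone.

\begin{corollary}\label{cor:axiomatic}
Let $\R$ be regular, faithful, separable, and independent of losers. If $\R$ is tail monotone, it is a top-down layered rule. Otherwise, finding a winning set is strongly NP-hard.
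\end{corollary}

\begin{proof}
The first claim is part of Theorem~\ref{thm:topdown}. For the second, let $u$ be the utility function constructed in Theorem~\ref{thm:young}. The proof of \eqref{eq:losers} used only the first half of tail monotonicity, so \eqref{eq:losers} holds at every budget. By \eqref{eq:rep}, extending a ballot by $x$ lowers the utility of no set, and does not change the utility of a set avoiding $x$. If $u$ is additive, the extension only raises the score of $x$, and $\R$ is tail monotone. If $u$ is not additive, Theorem~\ref{thm:dichotomy} applies.
\end{proof}

\subsection{Cost-Worthy Rules}
The next axiom strengthens non-crossing monotonicity so that it covers ties and unlisted projects. It implies tail monotonicity.

\begin{definition}[Rank Monotonicity]
A rule is rank monotone if a change of ballot preserves $S$ whenever no project in $S$ gets a worse rank and no project outside $S$ gets a better rank.
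\end{definition}

Say that a project wins if it lies in some winning set. \emph{Discount monotonicity} \cite{talmon} requires that, if a winning project of cost $q\ge2$ is replaced throughout by a fresh project of cost $q-1$, then the replacement wins. \emph{Pro-affordability} \cite{source} requires that, if $x$ wins, then so does every cheaper project in $A$ that all agents rank at least as high as $x$.

A \emph{cost-worthy mixture} has, for each $L$, a finite measure on the worth vectors with entries in $\{0,\dots,L\}$, giving positive mass to those with $\alpha(1)=L$. It maximizes the integral of the corresponding objectives $\sum_i|A_i\cap S|$. On any given instance, this is a finite weighted sum.

\begin{theorem}\label{thm:cw}
The following are equivalent for a rule $\R$.
\begin{enumerate}
\item $\R$ is regular, faithful, rank monotone, and discount monotone.
\item $\R$ is regular, faithful, rank monotone, and pro-affordable.
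\item $\R$ is a cost-worthy mixture.
\end{enumerate}
\end{theorem}

\begin{proof}
In a mixture, a project of rank $r$ and cost $q\le L$ has a score $s(r,q)$, namely the mass of $\{\alpha:\alpha(r)\ge q\}$. This function is nonnegative and nonincreasing in both arguments, and $s(1,L)>0$. Every function with these properties comes from a mixture. To see this, let $\alpha_\tau(r)$ be the number of $q\in\{1,\dots,L\}$ with $s(r,q)>\tau$, and use Lebesgue measure on $\tau\in[0,s(1,1)]$.

Assume (3). The rule is top-down layered, so it is regular and faithful. It is rank monotone because scores are nonnegative and nonincreasing in the rank. A discount on $x$ keeps a winning set containing $x$ feasible and does not lower its score, and it does not affect sets avoiding $x$. This gives discount monotonicity. If $x'$ is cheaper than $x$ and is ranked at least as high by everyone, then its total score is at least that of $x$. It can therefore replace $x$ in any winning set that omits it. This gives pro-affordability.

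Assume (1) or (2), and take the scores from the proof of Theorem~\ref{thm:topdown}. Let $a$ be affordable. Removing a project $y\ne a$ from a class with at least two members changes no other rank, so it preserves all sets avoiding $y$. By Lemma~\ref{lem:change}, applied to a padding of $\{a\}$, the score of $a$ does not change. By such removals and their inverses, we can replace the classes above $a$ by any other sequence of the same number of classes. Hence the score of $a$ is a function $s(r,q)$ of its rank and cost.

If $\{a\}$ is the last class, deleting the class just above it preserves a padding of $\{a\}$. Lemma~\ref{lem:change} gives $s(r,q)\ge s(r+1,q)$.

It remains to exclude $s(r,q)>s(r,q-1)$ for $2\le q\le L$. Suppose that this holds. Let one agent list $r-1$ projects of cost $L+1$ in strict order, followed by a class $\{x,x'\}$ of two projects of cost $q$. If $q<L$, add a project $p$ of cost $L-q$ and enough ballots $\bul p$ to put it in every winning set. The remaining money buys one of $x$ and $x'$, so $x$ wins.

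Now replace $x$ by a project of cost $q-1$. Since $2q-1>q$, the remaining money still buys only one of the two, and $x'$ has the higher score. So the replacement does not win, which violates discount monotonicity. In the new instance, $x'$ wins while a cheaper project with the same ranks does not, which violates pro-affordability.
\end{proof}

\subsection{Greedy-Truncation Rules}
The first axiom below is the budget version of the fixed-majority criterion \cite{elkind,plurality}. The second expresses the principle of knapsack voting \cite{goel} that a ballot should respect the budget.

\begin{definition}[Fixed Majority]
A rule satisfies fixed majority if a set $S$ of cost exactly $L$ wins whenever, for more than half of the agents, $S$ is the union of the first few classes of the ballot.
\end{definition}

\begin{definition}[Overflow Independence]
Let $x$ be in the last class of a ballot, and suppose that $x$ and the projects strictly above it together cost more than $L$. A rule is overflow independent if removing such a project from the ballot never changes the winners.
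\end{definition}

Overflow independence says where a ballot stops counting. Fixed majority then determines both the weight of each rank and the function $f$.

\begin{theorem}\label{thm:gt}
The greedy-truncation rule with $f(S)=c(S)$ is the only regular, faithful, and tail monotone rule that satisfies fixed majority and overflow independence.
\end{theorem}

\begin{proof}
This rule is top-down layered and overflow independent. In the setting of fixed majority, each project in $S$ is approved by more than $n/2$ agents, and each other project by fewer than $n/2$. A feasible $T\ne S$ has $S\setminus T\ne\emptyset$ and $c(T\setminus S)\le c(S\setminus T)$. So $S$ has the higher score.

Conversely, assume the axioms and take the scores from the proof of Theorem~\ref{thm:topdown}. By overflow independence and Lemma~\ref{lem:change}, every project rejected by the greedy-truncation layer has score $0$. We show that every approved project $a$ has score $c(a)/L$.

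Let $\beta$ list a set $S$ of cost exactly $L$, and let $e$ be a fresh project of cost $L$. By fixed majority, $S$ wins at $(k+1)\beta+k\bul e$, and $\{e\}$ wins at $k\beta+(k+1)\bul e$. By Lemma~\ref{lem:value}(a), $S$ wins at $\beta$ and $k/(k+1)\le V(\beta)\le(k+1)/k$ for all $k\ge1$. So the scores in $\beta$ add up to $U(\beta,S)=V(\beta)=1$.

Let $\pi$ be the part of a ballot above an approved project $a$, and put $\rho=L-c(E(\pi))\ge c(a)$. By induction on the number of classes of $\pi$, the scores in $\pi$ add up to $1-\rho/L$. Append to $\pi$ a class of $\rho$ fresh unit-cost projects. They have equal scores, so each has score $1/L$. Now append instead a class consisting of $a$ and $\rho-c(a)$ of these projects. The scores again add up to $1$, so $a$ has score $c(a)/L$.
\end{proof}

\section{Conclusion}
Every responsive, regular, and separable PB rule maximizes a sum of utilities. Unless $\mathrm{P}=\mathrm{NP}$, such a rule can be computed in pseudo-polynomial time only if it is additive layered. Within this class, layers are therefore necessary for tractability. Further axioms lead to the mixtures of cost-worthy rules and to greedy truncation with cost utility.

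Our proofs use ballots that leave projects unlisted, so they do not apply to rules defined only on complete rankings. Responsiveness excludes cost-worthy rules whose first entry $\alpha(1)$ stays bounded as the budget grows, and we do not know whether Theorem~\ref{thm:young} holds without it. It also remains open to single out the need-based rules, and greedy truncation with $f(S)=|S|$, by axioms of their own.

\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $A=\{a,a',b,b'\}$ with costs $9,10,11,12$, and let $L=25$. The feasible sets are those with at most two projects. For a profile with at least one agent, let $z_x$ count the agents who list $x$. Only pairs win, as follows:
\begin{align*}
\{a,a'\}\text{ wins}&\iff\min(z_a,z_{a'})\ge2\max(z_b,z_{b'}),\\
\{a,b\}\text{ wins}&\iff z_a\ge z_{a'},\quad z_b\ge z_{b'},\quad 2z_b\ge z_{a'},\quad 2z_a\ge z_{b'}.
\end{align*}
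The conditions for the other pairs are obtained by exchanging $a$ with $a'$, exchanging $b$ with $b'$, or exchanging the letters $a$ and $b$. For positive $z$, this maximizes the product of the two counts, doubled for pairs with different letters; the weights come from a valuated matroid \cite{dw}. Use the same definition on all renamings of $(A,L)$, and maximize $\sum_i|S\cap E(\beta_i)|$ on all other instances.

Some pair always wins. By symmetry, assume that $z_a\ge z_{a'}$ and $z_b\ge z_{b'}$. If $2z_b<z_{a'}$, then $\{a,a'\}$ wins. If $2z_a<z_{b'}$, then $\{b,b'\}$ wins. Otherwise $\{a,b\}$ wins.

The rule is anonymous, neutral, and faithful. Each pair $S$ wins on a closed convex cone $C_S\subseteq\mathbb R_{\ge0}^4$, so the rule is continuous. Any two of these cones meet in a common face. Up to symmetry, this face is cut out of either cone by
\begin{enumerate}
\item $z_a=z_{a'}$, for $\{a,b\}$ and $\{a',b\}$;
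\item $z_a=z_{a'}$ and $z_b=z_{b'}$, for $\{a,b\}$ and $\{a',b'\}$;
\item $z_{a'}=2z_b$, for $\{a,b\}$ and $\{a,a'\}$;
\item $z=0$, for $\{a,a'\}$ and $\{b,b'\}$.
\end{enumerate}
So $z,z'\in C_S$ and $z+z'\in C_T$ imply $z,z'\in C_T$. Together with convexity, this gives consistency.

Suppose that a function $\sigma$ as in the statement exists. On profiles of single-project ballots, the total score of a pair $S$ is a linear function $\sigma_S(z)$. In cases 1 and 3, the common face has dimension three, and both pairs win at its integer points. The difference of their scores is therefore a multiple of the linear form defining the face. The multiple is nonzero, since each pair is the only winner at some profile. Hence
\begin{align*}
\sigma_{aa'}-\sigma_{ab}&=\mu_1(z_{a'}-2z_b),\\
\sigma_{aa'}-\sigma_{a'b}&=\mu_2(z_a-2z_b),\\
\sigma_{aa'}-\sigma_{ab'}&=\mu_3(z_{a'}-2z_{b'}),
\end{align*}
with all $\mu_j\ne0$. Also, $\sigma_{ab}-\sigma_{a'b}$ is a multiple of $z_a-z_{a'}$, and $\sigma_{ab}-\sigma_{ab'}$ is a multiple of $z_b-z_{b'}$. This forces $\mu_1=\mu_2=\mu_3=\mu$, say, and
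\[\sigma_{ab}-\sigma_{a'b}=\mu(z_a-z_{a'}),\qquad\sigma_{ab}-\sigma_{ab'}=2\mu(z_b-z_{b'}).\]
The same argument starting from $\{b,b'\}$ shows that these two coefficients are $2\mu'$ and $\mu'$ for some $\mu'$. Thus $\mu=2\mu'=4\mu$, which contradicts $\mu\ne0$.
\end{proof}

\end{document}
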